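# A Short Proof of Two High-Dimensional Central Limit Theorems for α-Mixing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang (2024) stated two Gaussian approximation bounds for the maximum of a sum of $n$ centered, possibly nonstationary, α-mixing vectors in $\mathbb R^p$. The first, for $p\ge2$, assumes more than three moments and sufficiently fast polynomial mixing. The second assumes tails and mixing coefficients of exponential type. We derive both from one Lindeberg argument, which uses only Davydov's covariance inequality, Nazarov's anti-concentration inequality and Gaussian integration by parts. No coupling, Bernstein inequality or central limit theorem for independent vectors is needed. The simplification comes from a second-order correction of the test function, which absorbs the covariances between adjacent blocks. The resulting bounds are somewhat sharper, and the only nondegeneracy they require is a positive lower bound on the coordinate variances of the normalized sum.

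**Keywords:** high-dimensional time series; α-mixing; Gaussian approximation; Lindeberg method

## 1. Introduction

An $\ell_\infty$-type test for the means of high-dimensional time series is calibrated through the law of the largest coordinate of a sum. Let $\xi_1,\dots,\xi_n$ be centered random vectors in $\mathbb R^p$. Put $S_n=n^{-1/2}\sum_{t=1}^n\xi_t$ and $\Sigma_n=\operatorname{var}(S_n)$, and let $W\sim\mathcal N(0,\Sigma_n)$. The error of the Gaussian calibration is

$$\rho_n=\sup_{x\in\mathbb R}\big|\mathbb P(|S_n|_\infty\le x)-\mathbb P(|W|_\infty\le x)\big|.$$

Yang's two-sample test [1] rests on two bounds for $\rho_n$ under α-mixing, which form Theorem 1 of that paper. Our purpose is to give a short proof of that theorem.

For independent summands, bounds with logarithmic dependence on $p$ were developed in [2–4], and sharp bounds for bounded summands were recently obtained in [5,6]. The rate $n^{-1/2}$, up to logarithms, is also known for $m$-dependent vectors with nondegenerate covariances [7] and for stationary processes under physical dependence conditions [8]. Neither setting covers general α-mixing sequences. For these, with tails and mixing coefficients of exponential type, Chang, Chen and Wu [9] obtained the rate $n^{-1/9}$ up to logarithms. Yang [1] stated the rate $n^{-1/6}$ and added a bound under finite moments. We know of no other earlier proof of these two bounds.

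The argument in [1] treats the two cases separately. It discards small blocks, truncates the large blocks, and couples them with independent variables by [10]. It then applies the central limit theorems of [11] and [4] and a Gaussian comparison theorem. Its errors are controlled by the Bernstein inequality of [12] and a Rosenthal inequality from [13].

We keep all the observations, cut them into blocks of a single length, and exchange the blocks for Gaussian noise in time order. The obstacle is that adjacent blocks are correlated, so the intermediate vectors $H$ do not have covariance $\Sigma_n$. For a smooth test function $f$, we therefore follow the quantity

$$\Psi(H)=\mathbb Ef(H)-\tfrac12\big\langle\operatorname{var}(H)-\Sigma_n,\ \mathbb E\nabla^2f(H)\big\rangle. \tag{1}$$

It equals $\mathbb Ef(H)$ at both ends of the exchange. Apart from mixing errors, each step changes it only at third order.

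The other ideas are borrowed. The Lindeberg method for strongly mixing scalar sequences was developed by Rio [14], and Neumann [15] handled nonstationary arrays by comparison with dependent Gaussian variables. Lindeberg exchanges of adjacent dependent blocks in high dimensions appear in [7]. The smooth maximum, the stability of its derivatives, and the device of bounding the approximation error by a small multiple of itself come from [2,3,16]. Our third-moment estimate is a special case of the telescoping argument in [17]. The correction (1) is in the spirit of the perturbed test function method [18]; a different correction serves another purpose in [6].

Section 2 sets up the exchange, Section 3 states the results, and Section 4 comments on the method. The proofs are in Appendices A–C.

**Notation:** Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and $L=\log(2pn)$, so that $1<L\le2\log(pn)$. For a vector or matrix, $|\cdot|_\infty$ is the largest absolute entry, and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate. We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\xi\|_{\psi_\gamma}=\inf\{u>0:\mathbb E\exp(|\xi/u|^\gamma)\le2\}$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the fixed constants and exponents in the assumptions, and $a\asymp b$ means $a\lesssim b\lesssim a$.

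## 2. Methodology

Replace $\xi_t$ by $(\xi_t^{\mathsf T},-\xi_t^{\mathsf T})^{\mathsf T}\in\mathbb R^d$ with $d=2p$, and change $S_n$, $\Sigma_n$ and $W$ accordingly. This preserves the mixing coefficients, the coordinate moments and variances, and the norm $|\cdot|_\infty$. It gives

$$\rho_n\le\sup_{y\in\mathbb R^d}|\mathbb P(S_n\le y)-\mathbb P(W\le y)|. \tag{2}$$

We use the doubled vectors in this section and in Appendix C.

### 2.1. Blocks and Hybrid Vectors

Given a block length $k\in[n]$, let $N=\lceil n/k\rceil$. For $b\in[N]$, define

$$X_b=n^{-1/2}\sum_{(b-1)k<t\le\min(bk,n)}\xi_t,\qquad U_b=X_1+\dots+X_b,$$

and set $X_b=U_b=0$ for $b\le0$.

A *hybrid of index* $b\in\{0,\dots,N\}$ is a vector $H=U_b+Z$, where $Z$ is centered Gaussian, possibly degenerate, and independent of the data. Write $\Lambda(H)=\operatorname{var}(H)-\Sigma_n$. Let $Z_b\sim\mathcal N\{0,\operatorname{var}(S_n-U_b)\}$ be independent of the data, and take $Z_0=W$. The exchange follows the path

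$$W=U_0+Z_0\ \to\ U_1+Z_0\ \to\ U_1+Z_1\ \to\ U_2+Z_1\ \to\ \cdots\ \to\ U_N+Z_N=S_n. \tag{3}$$

It alternates *data steps*, which add one block, with *Gaussian steps*, which change only the Gaussian part.

### 2.2. The Test Function

Given $\phi\ge1$ and $y\in\mathbb R^d$, put $\beta=L\phi$ and

$$h(x)=\max_{j\in[d]}(x_j-y_j),\qquad F(x)=\frac1\beta\log\sum_{j=1}^de^{\beta(x_j-y_j)},\qquad \pi_j=\partial_jF.$$

The $\pi_j$ are positive and sum to one. Fix a smooth function $g:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

$$f=g(\phi F),\qquad w_j=\pi_je^{-\phi|h|}.$$

Since $h\le F\le h+1/\phi$, we have

$$1(x\le y)\le f(x)\le1(x\le y+2/\phi). \tag{4}$$

This is the function $f$ used in (1). The weights $w_j$ will bound its derivatives.

## 3. Theoretical Results

For $\kappa\ge1$, let $\alpha(\kappa)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $r$, all $A\in\sigma(\xi_t:t\le r)$ and all $B\in\sigma(\xi_t:t\ge r+\kappa)$. Set $\alpha(0)=1$. Stationarity is not assumed.

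### 3.1. Gaussian Approximation Bounds

**Theorem 1.** *Suppose that $\min_j(\Sigma_n)_{j,j}\ge C_0$ for a constant $C_0>0$.*

*(i) Suppose that $\max_{t,j}\mathbb E|\xi_{t,j}|^m\le C_1$ and $\alpha(\kappa)\le C_2\kappa^{-\tau}$ for constants $C_1,C_2>0$, $m>3$ and $\tau>2m/(m-3)$. Then*

$$\rho_n\lesssim\frac{p^{1/2}L}{n^{\tau/(8\tau+12)}}.$$

*(ii) Suppose that $\max_{t,j}\|\xi_{t,j}\|_{\psi_{\gamma_1}}\le M_n$ and $\alpha(\kappa)\le C_3\exp(-C_4\kappa^{\gamma_2})$ for some $M_n\ge1$ and constants $C_3,C_4,\gamma_1,\gamma_2>0$. Then*

$$\rho_n\lesssim\frac{M_nL^{7/6+1/(6\gamma_2)}}{n^{1/6}}+\frac{M_nL^{3/2+1/\gamma_1+1/\gamma_2}}{n^{1/2}}.$$

The following corollary contains Theorem 1 of [1].

**Corollary 1.** *The following bounds hold for all sufficiently large $n$.*

*(i) Under the assumptions of Theorem 1(i), put $\tilde\tau=\tau/(11\tau+12)$. If $p\ge2$ and $p=o(n^{2\tilde\tau})$, then*

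$$\rho_n\lesssim p^{1/2}(\log p)^{1/4}n^{-\tilde\tau}.$$

*(ii) Under the assumptions of Theorem 1(ii), if $\gamma_1\le2$ and $\{\log(pn)\}^3=o\{n^{\gamma_1\gamma_2/(2\gamma_1+2\gamma_2-\gamma_1\gamma_2)}\}$, then*

$$\rho_n\lesssim M_n\{\log(pn)\}^{\max\{(2\gamma_2+1)/(2\gamma_2),\,3/2\}}n^{-1/6}.$$

**Remark 1.** In part (i), Yang also assumes $\tau>3$ and a positive lower bound on the smallest eigenvalue of the original $p\times p$ matrix $\Sigma_n$, which implies our variance condition. In part (ii), Yang also assumes $M_n^2\{\log(pn)\}^{1/\gamma_2}=o(n^{1/3})$. None of these is needed here. The condition $p\ge2$ is implicit in [1], since the bound in part (i) vanishes at $p=1$. For bounded $M_n$ and $(\gamma_1,\gamma_2)=(2,1)$, Theorem 1(ii) gives $\rho_n\to0$ when $\log(pn)=o(n^{1/8})$, whereas the bound in [1] needs $\log(pn)=o(n^{1/9})$.

**Remark 2.** We could not justify one step of the proof in [1]. The coupling of [10] is applied there to one coordinate at a time, which gives an independent scalar sequence for each coordinate. The central limit theorems applied next require independent *vectors*, and this is a stronger property. For example, if $u$ and $v$ are independent random signs, the vectors $(u,v)$ and $(v,u)$ are independent in each coordinate but determine one another. Our proof has no such step, and it confirms the stated bounds.

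### 3.2. A Common Bound

Both parts of Theorem 1 follow by choosing $k$ and $\phi$ in a single inequality.

**Assumption 1.** *For constants $C_0,C_2>0$, $m>3$ and $\tau>2m/(m-3)$, and for a number $M\ge1$,*

$$\max_{t,j}\|\xi_{t,j}\|_m\le M,\qquad\alpha(\kappa)\le C_2\kappa^{-\tau}\quad(\kappa\ge1),\qquad\min_j(\Sigma_n)_{j,j}\ge C_0.$$

**Proposition 1.** *Under Assumption 1, there is $c_0\in(0,1]$ with the following property. Let $k\in[n]$ and $\phi\ge1$, and put*

$$\beta=L\phi,\qquad\mu=M\sqrt{k/n},\qquad\lambda=\max_{b\in[N]}\mathbb E\{|X_b|_\infty^31(|X_b|_\infty>1/\beta)\}.$$

*If $\alpha(k)\le\mu^3$ and $\theta:=\phi\beta^2M^2\mu\le c_0$, then*

$$\rho_n\lesssim\frac{\sqrt L}{\phi}+p^2\phi\beta M^2\alpha(k)^{1/3}+\frac nk\phi\beta^2\lambda. \tag{5}$$

*Both $c_0$ and the implied constant depend only on $C_0,C_2,m,\tau$.*

## 4. Discussion

The data enter the path (3) in time order, and the future is represented by independent Gaussian noise. Mixing is therefore used only to bound scalar covariances between a past and a future, which is exactly what $\alpha(\kappa)$ controls. Summing these covariances over coordinates costs at most a factor of order $p^2$. Under exponential mixing, blocks of polylogarithmic length absorb that factor.

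The proof bounds the right-hand side of (2), so the same rates hold over hyper-rectangles. We do not claim that the rates are optimal, and we do not revisit the bootstrap results of [1].

## Appendix A. Proof of Theorem 1

### Appendix A.1. Proof of Theorem 1(i)

**Proof.** Assumption 1 holds with $M=\max\{1,C_1^{1/m},C_2^{1/3}\}$. Take $k=\lceil n^{3/(2\tau+3)}\rceil$ and $\varepsilon=n^{-\tau/(2\tau+3)}$. Then $M\varepsilon\le\mu\lesssim\varepsilon$ and $\alpha(k)\le C_2\varepsilon^3\le\mu^3$. Lemma A1 in Appendix C gives $\lambda\le\max_b\sum_j\mathbb E|X_{b,j}|^3\lesssim p\mu^3$, so $(n/k)\lambda\lesssim p\varepsilon$.

Put $\delta=p^{1/2}\varepsilon^{1/4}$ and $\phi=1/(\delta\sqrt L)$. The claim is that $\rho_n\lesssim L\delta$. Since $\rho_n\le1$, we may assume that $L\delta$ is below a small constant. Then $\phi\ge1$, and $\theta\le c_0$ because $\theta\lesssim\sqrt L\,\delta/p^2$. By (5),

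$$\rho_n\lesssim L\delta+p^2\phi\beta\varepsilon+p\phi\beta^2\varepsilon=L\delta+\delta^2+\sqrt L\,\delta/p\lesssim L\delta.\qquad\square$$

### Appendix A.2. Proof of Theorem 1(ii)

**Proof.** We have $\mathbb P(|\xi_{t,j}|>M_nu)\le2\exp(-u^{\gamma_1})$ for $u>0$. Hence Assumption 1 holds with $m=6$, $\tau=5$ and some $M$ satisfying $M_n\le M\lesssim M_n$. Choose an integer $k\asymp L^{1/\gamma_2}$ such that $\alpha(k)\le(2pn)^{-6}$. In particular, $\alpha(k)\le\mu^3$. Define $\phi$ by

$$\frac1\phi=\Big(\frac{L^2M^2\mu}{c_0}\Big)^{1/3}+\frac{LMk(6L)^{1/\gamma_1}}{\sqrt n}. \tag{A1}$$

Then $\sqrt L/\phi$ has the order of the claimed bound, so we may assume that it is at most one. This gives $\phi\ge1$ and $k\le n$. The first term of (A1) gives $\theta\le c_0$. It now suffices to bound each of the last two terms of (5) by $1/n$.

Since $\phi\beta M^2\le\theta/\mu\le\sqrt n$, the second term of (5) is at most $p^2\sqrt n\,(2pn)^{-2}\le1/n$.

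For the third term, let $\zeta=\max_{t,j}|\xi_{t,j}|/M$. Then $\mathbb E\zeta^6\le pn$ and $\mathbb P\{\zeta>(6L)^{1/\gamma_1}\}\le(2pn)^{-5}$. By the second term of (A1),

$$\beta|X_b|_\infty\le\beta kM\zeta/\sqrt n\le\zeta/(6L)^{1/\gamma_1}\le\zeta.$$

Using $\phi\le\beta$ and the Cauchy–Schwarz inequality, we obtain

$$\phi\beta^2\lambda\le\mathbb E\big[\zeta^31\{\zeta>(6L)^{1/\gamma_1}\}\big]\le(pn)^{1/2}(2pn)^{-5/2}\le n^{-2}.\qquad\square$$

## Appendix B. Proof of Corollary 1

**Proof.** (i) For large $n$ we have $p\le n$, so $L\lesssim\log n\lesssim n^{\tau/(8\tau+12)-\tilde\tau}$. Since $\log p\ge\log2$, the claim follows from Theorem 1(i).

(ii) Let $a=\max\{1+1/(2\gamma_2),3/2\}$. The first term in Theorem 1(ii) is at most $M_nL^an^{-1/6}$, because

$$\frac76+\frac1{6\gamma_2}=\frac13\cdot\frac32+\frac23\Big(1+\frac1{4\gamma_2}\Big)\le a.$$

The growth condition is equivalent to $L^{1/\gamma_1+1/\gamma_2-1/2}=o(n^{1/6})$. We may assume $L\le n^{1/3}$, since otherwise $M_nL^an^{-1/6}>1$. The second term is then $\lesssim M_nL^2n^{-1/3}\le M_nL^{3/2}n^{-1/6}$. $\square$

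## Appendix C. Proof of Proposition 1

### Appendix C.1. Preliminaries

We use three standard facts.

*Davydov's inequality* ([19], Appendix III). Let $A$ be measurable with respect to $\sigma(\xi_t:t\le s)$, and let $B$ be measurable with respect to $\sigma(\xi_t:t\ge s+\kappa)$. For $q,r\in(1,\infty]$ with $1/q+1/r<1$,

$$|\operatorname{cov}(A,B)|\le8\,\alpha(\kappa)^{1-1/q-1/r}\|A\|_q\|B\|_r. \tag{A2}$$

By conditioning, (A2) remains true if $A$ also depends on a vector independent of the data.

*Nazarov's inequality* ([3], Lemma A.1). If $W$ is a centered Gaussian vector in $\mathbb R^d$, $d\ge2$, whose coordinate variances are at least $C_0$, then

$$\mathbb P(W\le y+s)-\mathbb P(W\le y)\lesssim s\sqrt{\log d}\qquad(y\in\mathbb R^d,\ s>0). \tag{A3}$$

*Gaussian integration by parts.* Let $G_s\sim\mathcal N\{0,(1-s)\Gamma+s\Gamma'\}$, and let $u$ be smooth with bounded derivatives. Then

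$$\frac{d}{ds}\mathbb Eu(x+G_s)=\tfrac12\langle\Gamma'-\Gamma,\mathbb E\nabla^2u(x+G_s)\rangle\qquad(0<s<1). \tag{A4}$$

**Lemma A1.** *Under Assumption 1, for every $k\in[n]$ and uniformly in the indices, $\|X_{b,j}\|_3\lesssim\mu$ and*

$$|\operatorname{cov}(U_a,X_b)|_\infty+|\operatorname{cov}(U_b,S_n-U_b)|_\infty\lesssim\mu^2,\qquad|\operatorname{cov}(U_{b-2},X_b)|_\infty\lesssim\mu^2\alpha(k)^{1/3}.$$

**Proof.** Since $\tau(1-3/m)>2$, both $\sum_\kappa\alpha(\kappa)^{2/3-2/m}$ and $\sum_\kappa\kappa\,\alpha(\kappa)^{1-2/m}$ are bounded by a constant. By (A2),

$$|\operatorname{cov}(\xi_{s,i},\xi_{t,j})|\lesssim M^2\alpha(|t-s|)^{1-2/m}.$$

Sum this over the relevant pairs $(s,t)$. At lag $\kappa$, there are at most $2k$ pairs in the first and third covariances and at most $\kappa$ pairs in the second. In the third, all lags exceed $k$, so $\alpha(\kappa)^{1-2/m}\le\alpha(k)^{1/3}\alpha(\kappa)^{2/3-2/m}$. This proves the covariance bounds.

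For the moment bound, let $z_1,z_2,\dots$ be the at most $k$ variables $\xi_{t,j}$ in block $b$. Let $\sigma_l=z_1+\dots+z_l$ with $\sigma_0=0$, and let $A=\max_l\|\sigma_l\|_3$. Put $\nu_i=3(\sigma_i|\sigma_i|-\sigma_{i-1}|\sigma_{i-1}|)$. By convexity,

$$|\sigma_l|^3-|\sigma_{l-1}|^3\le3\sigma_l|\sigma_l|z_l=\sum_{i\le l}\nu_iz_l.$$

Also $|\nu_i|\le3|z_i|(|\sigma_i|+|\sigma_{i-1}|)$, so $\|\nu_i\|_q\le6MA$ for $1/q=1/3+1/m$. Summing over $l$ and applying (A2) gives

$$A^3\lesssim M^2A\sum_{1\le i\le l\le k}\alpha(l-i)^{2/3-2/m}\lesssim kM^2A.$$

Thus $A\lesssim M\sqrt k$. $\square$

**Lemma A2.** *For all $x,v\in\mathbb R^d$, $j\in[d]$ and $1\le r\le4$,*

$$\sum_{j_2,\dots,j_r}|\partial_j\partial_{j_2}\cdots\partial_{j_r}f(x)|\lesssim\phi\beta^{r-1}w_j(x),\qquad w_j(x+v)\le e^{3\beta|v|_\infty}w_j(x),\qquad\sum_{i=1}^dw_i(x)\le1.$$

**Proof.** We have $\partial_iF=\pi_i$ and $\partial_i\pi_j=\beta\pi_j\{1(i=j)-\pi_i\}$. By induction, a derivative of $f$ of order $r$ is a sum of a bounded number of terms $\pm\phi^s\beta^{r-s}g^{(s)}(\phi F)\,\Pi$ with $1\le s\le r$. Each $\Pi$ corresponds to a partition of the $r$ indices. It vanishes unless the indices in each class agree, and it then equals the product of one factor $\pi$ for each class. Summing $\Pi$ over all indices except $j$ therefore gives $\pi_j$. Moreover, $\phi\le\beta$, and $g^{(s)}(\phi F)$ vanishes unless $0\le\phi h\le2$. This proves the first bound.

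The second bound follows from $\pi_j(x+v)\le e^{2\beta|v|_\infty}\pi_j(x)$ and $|h(x+v)-h(x)|\le|v|_\infty$. The third follows from $\sum_i\pi_i=1$. $\square$

### Appendix C.2. The Exchange Argument

**Proof of Proposition 1.** Write $\alpha=\alpha(k)$. Since $\phi,\beta,M\ge1$, we have $\beta\mu\le\theta\le1$.

Lemma A1 shows that the entries of $\Lambda(U_b+Z_b)$ and of $\operatorname{var}(U_a)-\operatorname{var}(U_{a-1})$ are $O(\mu^2)$. Hence there is a constant $C_*$ such that $|\Lambda(U_a+Z_b)|_\infty\le C_*\mu^2$ whenever $|a-b|\le3$. Call a hybrid $H$ *admissible* if $|\Lambda(H)|_\infty\le C_*\mu^2$. All the hybrids in (3) are admissible. Define

$$D=\sup_{H,y}|\mathbb P(H\le y)-\mathbb P(W\le y)|,\qquad Q=\sup_{H,y}\sum_j\mathbb Ew_j(H),$$

where the suprema run over admissible $H$ and $y\in\mathbb R^d$. By (2), $\rho_n\le D$.

We have $\sum_jw_j=e^{-\phi|h|}=\int_0^\infty1(-s<\phi h\le s)e^{-s}ds$ and $\{h(H)\le s\}=\{H\le y+s\}$. Thus (A3) gives

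$$Q\lesssim D+\sqrt L/\phi. \tag{A5}$$

**Step 1: a Gaussian step.** Let $H$ and $H'$ be admissible hybrids of the same index, with Gaussian covariances $\Gamma$ and $\Gamma'$. Interpolate linearly between these covariances. The resulting hybrids $H_s$ are admissible, and $\frac d{ds}\Lambda(H_s)=\Gamma'-\Gamma$ has entries $O(\mu^2)$.

Apply (A4) to $f$ and to its second derivatives. The terms of second order cancel, leaving

$$\frac d{ds}\Psi(H_s)=-\frac14\sum_{i,j,l,r}\Lambda(H_s)_{ij}(\Gamma'-\Gamma)_{lr}\,\mathbb E\partial_i\partial_j\partial_l\partial_rf(H_s).$$

By Lemma A2 and $\beta\mu\le1$,

$$|\Psi(H')-\Psi(H)|\lesssim\phi\beta^3\mu^4Q\le\phi\beta^2\mu^3Q. \tag{A6}$$

**Step 2: a data step.** Fix $b\in[N]$, and put

$$H^+=U_b+Z_{b-1},\quad H^-=U_{b-1}+Z_{b-1},\quad R=U_{b-3}+Z_{b-1},\quad R_0=U_{b-4}+Z_{b-1}.$$

All four are admissible. We show that

$$|\Psi(H^+)-\Psi(H^-)|\lesssim\phi\beta^2\mu^3Q+p^2\phi\beta\mu^2\alpha^{1/3}+\phi\beta^2\lambda. \tag{A7}$$

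Let $K=\nabla^2f(R)$ and $\Delta_j=|X_{b-2,j}|+|X_{b-1,j}|+|X_{b,j}|$, and set

$$J=\sup_{v:\ |v_i|\le\Delta_i\text{ for all }i}\ \sum_jw_j(R+v)(\Delta_j^3+\mu^3).$$

For $H\in\{H^+,H^-\}$, write $V=H-R$. Expand $f(H)$ about $R$ to second order, and apply the mean value theorem to $\langle\Lambda(H),\nabla^2f(H)-K\rangle$. Lemma A2 and the inequalities $\Delta_i\Delta_j\Delta_l\le\Delta_i^3+\Delta_j^3+\Delta_l^3$ and $\mu^2\Delta_j\le\Delta_j^3+\mu^3$ give

$$\Psi(H)=\mathbb E\Big\{f(R)+\nabla f(R)^{\mathsf T}V+\tfrac12\langle K,VV^{\mathsf T}-\Lambda(H)\rangle\Big\}+O(\phi\beta^2\,\mathbb EJ).$$

Subtract the two expansions. Since $K$ is symmetric and $\Lambda(H^+)-\Lambda(H^-)=\operatorname{var}(U_b)-\operatorname{var}(U_{b-1})$, we obtain, with $Y=(X_{b-1}+X_b/2)X_b^{\mathsf T}$,

$$\begin{aligned}\Psi(H^+)-\Psi(H^-)={}&\mathbb E\{\nabla f(R)^{\mathsf T}X_b\}+\mathbb E\langle K,X_{b-2}X_b^{\mathsf T}\rangle+\mathbb E\langle K,Y-\mathbb EY\rangle\\&-\langle\mathbb EK,\operatorname{cov}(U_{b-2},X_b)\rangle+O(\phi\beta^2\,\mathbb EJ).\end{aligned}$$

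Each of the first three terms is a sum of at most $d^2$ covariances across a gap of at least $k$. By Lemmas A1 and A2, and by (A2) with $(q,r)=(\infty,3)$, $(3,3)$ and $(\infty,3/2)$ respectively,

$$\begin{aligned}|\operatorname{cov}\{\partial_jf(R),X_{b,j}\}|&\lesssim\phi\mu\alpha^{2/3}\le\phi\beta\mu^2\alpha^{1/3},\\|\operatorname{cov}(K_{ij}X_{b-2,i},X_{b,j})|&\lesssim\phi\beta\mu^2\alpha^{1/3},\\|\operatorname{cov}(K_{ij},Y_{ij})|&\lesssim\phi\beta\mu^2\alpha^{1/3}.\end{aligned}$$

The first line uses $\alpha\le\mu^3$. The fourth term is $O(\phi\beta\mu^2\alpha^{1/3})$ by the same two lemmas.

It remains to bound $\mathbb EJ$. Suppose first that $|X_a|_\infty\le1/\beta$ for all $a\in\{b-3,\dots,b\}$. Then $\Delta_j\le3/\beta$ and $|R+v-R_0|_\infty\le4/\beta$, so $w_j(R+v)\le e^{12}w_j(R_0)$. Otherwise, the largest of these four norms exceeds $1/\beta\ge\mu$. Since $\sum_jw_j\le1$, its cube then bounds $J$ up to a constant. Therefore, with $I_j=\min(\Delta_j,3/\beta)^3$,

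$$J\lesssim\sum_jw_j(R_0)(I_j+\mu^3)+\sum_{a=b-3}^b|X_a|_\infty^31(|X_a|_\infty>1/\beta).$$

We have $\mathbb EI_j\lesssim\mu^3$. Since $I_j\le3\Delta_j^2/\beta$, we also have $\|I_j\|_{3/2}\lesssim\mu^2/\beta$. Block $b-3$ separates $R_0$ from $I_j$, so (A2) gives $|\operatorname{cov}\{w_j(R_0),I_j\}|\lesssim\mu^2\alpha^{1/3}/\beta$. Hence

$$\mathbb EJ\lesssim\mu^3Q+p\mu^2\alpha^{1/3}/\beta+\lambda,$$

which proves (A7).

**Step 3: summation.** Any admissible $H$ of index $b$ is reached from $W$ by following (3) to $U_b+Z_b$ and taking one more Gaussian step. This requires at most $2N+1\lesssim n/k$ steps. Moreover, $\Psi(W)=\mathbb Ef(W)$ and

$$|\Psi(H)-\mathbb Ef(H)|\lesssim\phi\beta\mu^2Q\le\theta Q.$$

Let $\eta$ be the sum of the last two terms of (5). Summing (A6) and (A7), and using $(n/k)\mu^2=M^2$, we find

$$|\mathbb Ef(H)-\mathbb Ef(W)|\lesssim\theta Q+\eta$$

uniformly in $H$ and $y$. Now apply (4) at the thresholds $y$ and $y-2/\phi$, followed by (A3) and (A5). This gives

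$$D\le C\theta D+C\big(\sqrt L/\phi+\eta\big),$$

where $C\ge1$ depends only on $C_0,C_2,m,\tau$. Take $c_0=1/(2C)$. Since $D$ is finite, the term $C\theta D$ can be absorbed on the left, and (5) follows. $\square$
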